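# Sharp Thresholds for Differentially Private Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein barycenter averages $k$ point clouds, each with $n$ points in $\mathbb R^d$. We determine, up to a constant factor, how many clouds are needed to compute one under differential privacy to a fixed small additive error in high dimension. If each person contributes one point, the answer is $k=\Theta(\sqrt{d\log(1/\delta)}/\varepsilon)$. This is also the threshold for the mean of $k$ vectors, even though the support of the barycenter is unrestricted. We attain it in polynomial time, for all bounded inputs and every order $p\ge1$. Earlier guarantees for a barycenter with $n$ atoms required $n$ exponential in $d$, or $k\gtrsim\sqrt{nd}/\varepsilon$. We also find the thresholds for sparse barycenters, for pure privacy, and for people who contribute entire distributions.

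## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) is the standard guarantee for statistics computed from personal data. Its price is well understood for averages of vectors. To release the mean of $k$ points of the unit ball of $\mathbb R^d$ with small constant error, $k=\Theta(\sqrt{d\log(1/\delta)}/\varepsilon)$ points are necessary and sufficient (Bun et al., 2014; Steinke and Ullman, 2016).

When the objects being averaged are distributions, the Wasserstein barycenter (Agueh and Carlier, 2011) takes the place of the mean. Gu et al. (2025) began its study under DP. They proposed a private barycenter of $k$ populations as a shared synthetic dataset, on the grounds that averaging should make privacy cheaper. For populations of $n$ points and barycenters with $m\le n$ atoms, they give two reductions to a non-private solver:

- The first privatizes each population separately. Its stated error is $(\varepsilon n)^{-1/d}$, which does not improve with $k$.
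- The second perturbs the output. Its stated error is small if $\varepsilon k\gg\sqrt{md}$, or if the data are clustered and $\varepsilon nk\gg m^{3/2}\sqrt d$.

An accurate barycenter in high dimension can need order $n$ atoms. These bounds then ask for exponentially large populations, or for a number of populations that grows polynomially with their size. The difficulty is that moving one point can rearrange every transport plan. We ask whether this instability has a real cost:

> *How much data does a private Wasserstein barycenter require, and is that amount enough for an efficient algorithm?*

**Contributions.** We answer both questions for $(\varepsilon,\delta)$-DP, at any fixed small accuracy and in dimension at least polylogarithmic in the other parameters. Write $\Lambda=\log(1/\delta)$. The table gives the necessary and sufficient $k$, up to constant factors. Corollary 6.2 states the exact range of parameters.

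| A person contributes | Benchmark | $(\varepsilon,\delta)$-DP | $\varepsilon$-DP |
|---|---|---|---|
| one point | all measures | $\sqrt{d\Lambda}/\varepsilon$ | $d/\varepsilon$ |
| one point | $m\le n$ atoms | $m\sqrt{d\Lambda}/(\varepsilon n)$ | $md/(\varepsilon n)$ |
| one distribution | all measures | $\sqrt{nd\Lambda}/\varepsilon$ | $nd/\varepsilon$ |
| one distribution | $m\le n$ atoms | $\sqrt{md\Lambda}/\varepsilon$ | $md/\varepsilon$ |

- For any bounded cost and any finite set $Y$ of candidate atoms, we give an efficient private algorithm that needs only $k=O(\Lambda\log|Y|/\varepsilon)$, however large $n$ is (Theorem 4.3). It chooses order $n$ atoms adaptively, at a privacy cost that does not grow with $n$.
- We turn this into a private polynomial-time additive approximation scheme for the unrestricted barycenter in $\mathbb R^d$ (Theorems 5.2 and 5.3). It attains the whole $(\varepsilon,\delta)$ column, with no clustering assumption and no barycenter oracle.
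- The scheme also covers people who contribute arbitrary, possibly continuous, distributions (Corollary 5.4). Gu et al. (2025) left this setting open.
- We prove matching lower bounds, which hold even if a constant multiplicative error is allowed (Theorem 6.1).

Our dependence on the accuracy is polynomial, but we do not show that it is optimal. The upper bound for pure DP takes exponential time. Appendix A discusses related work and the origins of our tools.

## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $B$ is the ball of radius $1/2$ about the origin of $\mathbb R^d$. We write $[n]=\{1,\dots,n\}$, and $a\lesssim_p b$ if $a\le C_pb$ for a constant depending only on $p$. For a finite sequence $S$, $\nu_S$ is its empirical measure and $S+y$ is $S$ with $y$ appended. We assume $0<\varepsilon\le1$ and, except under pure DP, $0<\delta\le1/e$. Running times assume exact arithmetic and exact sampling.

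**Definition 1 (Differential privacy).** Fix a symmetric neighbor relation on datasets. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$$
for all neighbors $\mathcal D,\mathcal D'$ and all events $E$. The case $\delta=0$ is called pure, or $\varepsilon$-DP.

**Definition 2 (Transport cost).** For a cost function $c$, let $W_c(\mu,\nu)=\inf_\pi\int c\,d\pi$, where $\pi$ ranges over couplings of $\mu$ and $\nu$. For $c(x,y)=\|x-y\|^p$ with $p\ge1$, this is $W_p^p(\mu,\nu)$.

Appendix B collects the standard facts that we use.

## 3 Problem statement

A dataset is an array $\mathcal D=(x_{ij})_{i\in[k],j\in[n]}$ of points of $B$. Its marginals are $\mu_i=\frac1n\sum_j\delta_{x_{ij}}$.

**Definition 3 (Approximate barycenter).** Let
$$\operatorname{cost}(\nu)=\frac1k\sum_{i=1}^kW_p^p(\mu_i,\nu).$$
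Let $\mathsf{OPT}_m$ be its minimum over probability measures with at most $m$ atoms, and $\mathsf{OPT}_\infty$ its minimum over all probability measures. An algorithm is *$(m,\alpha)$-accurate* if its output satisfies $\mathbb E\operatorname{cost}(\hat\nu)\le\mathsf{OPT}_m+\alpha$ on every dataset.

Projection onto $B$ does not increase the cost, so the minimizers may be taken on $B$. We allow the output to have more than $m$ atoms; see Remark 1.

**Definition 4 (Neighboring datasets).** Fix $r\in[n]$. Two datasets are neighbors if they differ in at most $r$ entries, all in the same marginal.

The case $r=1$ is the model of Gu et al. (2025), and $r=n$ protects a whole distribution. Our bounds are stated in terms of
$$s=\min\{m,n\},\qquad u=\frac{rs}{n},\qquad \varphi(u)=\min\{u,\sqrt u\}.$$
If a marginal is divided into $s$ equal parts, one person controls the mass of $u$ parts.

It is convenient to analyze the algorithms under a more flexible relation.

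**Definition 5 (Privacy at radius $R$).** Suppose that $\mathcal D$ and $\mathcal D'$ differ in $r_i$ entries of marginal $i$. An algorithm is DP *at radius $R$* if Definition 1 holds for all pairs with $\sum_i\sqrt{r_i}\le R$.

Privacy at radius $\sqrt r$ implies privacy under Definition 4.

Averaging alone does not make barycenters stable. Let half of the marginals be uniform on $\{\pm e_1/2\}$ and half on $\{\pm e_2/2\}$. There are two optimal measures with two equally weighted atoms, supported on $\pm(e_1+e_2)/4$ and on $\pm(e_1-e_2)/4$. An arbitrarily small move of one point can break the tie either way, whatever $k$ is. In particular, the sensitivity bound of $1/k$ per atom used for output perturbation by Gu et al. (2025) does not hold for an exact solver. We compare with their guarantees as stated and do not rely on them.

## 4 A private greedy approach

In this section the data lie in an arbitrary set $X$, and the atoms are chosen from a public finite set $Y$. The cost is any public function $c:X\times Y\to[0,1]$. Write $\operatorname{cost}^c(\nu)=\frac1k\sum_iW_c(\mu_i,\nu)$.

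Fix an integer $q\ge2$. We choose $T=nq^2$ atoms one at a time, so that each data point should eventually serve $q^2$ of them. We replace this constraint by a congestion charge.

**Definition 6 (Congested assignment).** For a tuple $\mathbf x$ of data points and a sequence $S=(y_1,\dots,y_t)$ in $Y$, let
$$\Phi_{\mathbf x}(S)=\min_\sigma\ \sum_{a=1}^tc(x_{\sigma(a)},y_a)+\frac1q\sum_j\binom{|\sigma^{-1}(j)|}{2},$$
where $\sigma$ assigns each atom to a point of $\mathbf x$. We call $|\sigma^{-1}(j)|$ the *load* of point $j$. The *increment* of $y$ is
$$h_{\mathbf x}(S,y)=\Phi_{\mathbf x}(S+y)-\Phi_{\mathbf x}(S).$$

Equivalently, each point offers slots with prices $0,1/q,2/q,\dots$, and $\Phi_{\mathbf x}(S)$ is the minimum cost of matching the atoms to distinct slots. It is therefore computable in polynomial time. Let $\mathbf x_i=(x_{i1},\dots,x_{in})$.

**Algorithm 1: $\mathsf{GreedyBarycenter}^{\varepsilon,\delta}$**

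*Input:* dataset, $Y$, $c$, integer $q$, radius $R\ge1$.

1. Set $\lambda=\varepsilon/(24Rq^{3/2}\Lambda)$, and let $S_0$ be empty.
2. For $t=1,\dots,T$, draw $y_t\in Y$ with probability proportional to $\exp\big(-\lambda\sum_ih_{\mathbf x_i}(S_{t-1},y_t)\big)$, and set $S_t=S_{t-1}+y_t$.
3. Return $S_T$.

Ordinary composition over the $T$ draws would lose a factor $\sqrt n$. The next lemma avoids this loss. Although one point can change every assignment, its total effect on the increments is bounded independently of $n$.

**Lemma 4.1 (Total influence).** Let $\mathbf x,\mathbf x'\in X^n$ differ in $r$ entries. For every sequence $y_1,\dots,y_T$, with prefixes $S_t$,
$$\sum_{t=1}^T\big(h_{\mathbf x}(S_{t-1},y_t)-h_{\mathbf x'}(S_{t-1},y_t)\big)^2\le8rq^3.$$

*Proof (sketch).* The two sides of an assignment problem are complements (Shapley, 1962), so an additional data point can only lower each increment. The changes have the same sign, and their absolute values therefore telescope to the final saving due to that point. This saving is $O(q^3)$. The full proof is in Appendix C.1. ∎

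The following variant of an argument of Gupta et al. (2010) converts this bound into privacy. It is proved in Appendix C.2.

**Lemma 4.2 (Repeated exponential mechanism).** Suppose that $y_1,\dots,y_T$ are drawn in order, with $y_t$ drawn proportionally to $\exp(-\lambda H_{\mathcal D}(S_{t-1},y_t))$. Suppose that for all neighbors and all sequences,
$$\sum_t\big(H_{\mathcal D}(S_{t-1},y_t)-H_{\mathcal D'}(S_{t-1},y_t)\big)^2\le V.$$
If $0<\lambda\le\varepsilon/(8\Lambda\sqrt V)$, then the whole sequence is $(\varepsilon,\delta)$-DP.

**Theorem 4.3.** Algorithm 1 is $(\varepsilon,\delta)$-DP at radius $R$ and runs in time $\operatorname{poly}(n,k,q,|Y|)$. For every probability measure $\nu$ on $Y$,
$$\mathbb E\operatorname{cost}^c(\nu_{S_T})\le\operatorname{cost}^c(\nu)+\frac1q+\frac{24Rq^{3/2}\Lambda\log|Y|}{\varepsilon k}.$$

The proof is in Appendix C.3. The theorem applies directly to fixed-support barycenters on grids, graphs and other bounded metric spaces.

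## 5 A gradient perturbation approach

Taking $Y$ to be a net of $B$ would require exponential time and $k\gtrsim d$. We instead run Algorithm 1 after a random projection, and then lift its atoms to $\mathbb R^d$ by noisy gradient descent. The gradients depend on transport plans, which are unstable. We stabilize them by penalizing the norm of the gradient itself.

Let
$$\mathcal U=\Big\{\pi\in\mathbb R_{\ge0}^{T\times n}:\ \sum_j\pi_{tj}=1\ \ \forall t,\quad\sum_t\pi_{tj}=q^2\ \ \forall j\Big\}.$$

**Lemma 5.1 (Stable gradients).** For $t\in[T]$, fix functions $c_t:B\to[0,1]$ and $g_t:B\to\mathbb R^d$ with $\|g_t\|\le1$. For $\mathbf x\in B^n$ and $\pi\in\mathcal U$, define
$$G_{\mathbf x}(\pi)=\Big(\sum_j\pi_{tj}g_t(x_j)\Big)_{t\in[T]}\in\mathbb R^{Td},\qquad
\Psi_{\mathbf x}(\pi)=\sum_{t,j}\pi_{tj}c_t(x_j)+\frac1q\|G_{\mathbf x}(\pi)\|^2.$$
Suppose that $\mathbf x,\mathbf x'$ differ in $r$ entries, and that $\pi,\pi'$ minimize $\Psi_{\mathbf x},\Psi_{\mathbf x'}$ over $\mathcal U$. Then
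$$\|G_{\mathbf x}(\pi)-G_{\mathbf x'}(\pi')\|\le6\sqrt r\,q^{3/2}.$$

The proof is in Appendix C.4. Minimizing $\Psi_{\mathbf x}$ is a convex quadratic program. Since $c_t$ and $g_t$ are arbitrary, their values may be rounded to rationals without affecting the bound.

**Algorithm 2: $\mathsf{LiftedBarycenter}^{\varepsilon,\delta}$**

*Input:* dataset, order $p$, integer $q\ge2$, radius $R\ge1$.

1. Set $\gamma=1/q$. Draw a Gaussian projection $\Pi:\mathbb R^d\to\mathbb R^{d'}$ for $nk+1$ points as in Lemma B.2, so that $d'=O(q^2\log(nkq))$.
2. Let $B'$ be the ball of radius $1/2$ about the origin of $\mathbb R^{d'}$. Define
$$\psi(x)=\operatorname{Proj}_{B'}\frac{\Pi x}{1+\gamma},\qquad Y=B'\cap\frac{\gamma}{\sqrt{d'}}\mathbb Z^{d'},\qquad c(x,v)=\|\psi(x)-v\|^p.$$
3. Obtain $S=(v_1,\dots,v_T)$ from $\mathsf{GreedyBarycenter}^{\varepsilon/2,\delta/2}$.
4. Set $y^1=0\in B^T$, $\ \sigma=36Rq^{5/2}\sqrt{\log(2/\delta)}/(\varepsilon k)$, and $\eta=1/(q\sqrt{1+d\sigma^2})$.
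5. For $l=1,\dots,q^2$:
   - Set $c_t(x)=c(x,v_t)$ and $g_t(x)=\|y^l_t-x\|^{p-2}(y^l_t-x)$, with $g_t(y_t^l)=0$.
   - For each $i$, let $\pi^{il}$ minimize $\Psi_{\mathbf x_i}$ over $\mathcal U$.
   - Set $\tilde G^l=\frac1k\sum_iG_{\mathbf x_i}(\pi^{il})+\mathcal N(0,\sigma^2I_{Td})$ and $y^{l+1}=\operatorname{Proj}_{B^T}(y^l-\eta\tilde G^l)$.
6. Return $\hat\nu=\nu_{y^l}$ for a uniformly random $l\in[q^2]$.

**Theorem 5.2.** Algorithm 2 is $(\varepsilon,\delta)$-DP at radius $R$ and runs in time $\operatorname{poly}(d)\cdot(nkq)^{O(q^2\log q)}$. It returns $nq^2$ equally weighted atoms, and
$$\mathbb E\operatorname{cost}(\hat\nu)-\mathsf{OPT}_\infty\ \lesssim_p\ \frac1q+\frac{Rq^{3/2}}{\varepsilon k}\Big(\sqrt{d\Lambda}+q^2\Lambda\log q\,\log(nkq)\Big).$$

The proof is in Appendix C.5.

Less data is needed to compete with $m\ll n$ atoms. Following Gu et al. (2025), we split each marginal into random pieces and treat the pieces as separate marginals. We compare the pieces only with the $m$-atom benchmark, so they need not be close to the original marginal. This removes the clustering assumption and gives our main upper bound, proved in Appendix C.6.

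**Theorem 5.3.** Let $p\ge1$, $\alpha\in(0,1/2]$, $r\in[n]$ and $m\in\mathbb N\cup\{\infty\}$. Suppose that
$$k\ \ge\ \frac{C_p\,\varphi(u)}{\varepsilon\,\alpha^{9/2}}\Big(\sqrt{d\Lambda}+\frac{\Lambda}{\alpha^2}\log\frac1\alpha\,\log\frac{nk}\alpha\Big),\tag{1}$$
where $C_p$ depends only on $p$. Then there is an $(\varepsilon,\delta)$-DP, $(m,\alpha)$-accurate algorithm. It runs in time $\operatorname{poly}(d)\cdot(nk/\alpha)^{O_p(\alpha^{-2}\log(1/\alpha))}$ and returns $O_p(s/\alpha^4)$ equally weighted atoms.

If $m\ge n$, then $\alpha^{9/2}$ can be replaced by $\alpha^{5/2}$, and there are $O_p(n/\alpha^2)$ atoms.

The running time is polynomial for each fixed $\alpha$. Even without privacy, time $\operatorname{poly}(n,k,d,1/\alpha)$ is impossible unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Altschuler and Boix-Adserà, 2022).

**Corollary 5.4 (Arbitrary distributions).** Suppose that each of $k$ people holds an arbitrary probability measure on $B$, from which we can sample. For finite $m$, there is an $(m,\alpha)$-accurate algorithm that is $(\varepsilon,\delta)$-DP with respect to replacing one measure, provided that
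$$k\ \ge\ \frac{C_p\sqrt m}{\varepsilon\,\alpha^{9/2}}\Big(\sqrt{d\Lambda}+\frac{\Lambda}{\alpha^2}\log\frac1\alpha\,\log\frac{mdk}\alpha\Big).$$
For fixed $p$ and $\alpha$, it runs in time $\operatorname{poly}(m,k,d)$.

Under pure DP, the exponential mechanism over sparse measures gives the following bound.

**Proposition 5.5.** Let $\alpha\in(0,1/2]$. If $k\ge C_p\alpha^{-3}\log(1/\alpha)\,ud/\varepsilon$, then there is an $\varepsilon$-DP, $(m,\alpha)$-accurate algorithm, with exponential running time.

Both statements are proved in Appendix C.7.

**Remark 1 (Exactly $m$ atoms).** Gu et al. (2025) ask for exactly $m$ equally weighted atoms. Let $\nu^*$ be optimal in that class. Suppose that a non-private algorithm finds a measure $\nu'$ in the class that minimizes $W_p^p(\hat\nu,\cdot)$ up to a factor $z$. Two uses of the triangle inequality give
$$\operatorname{cost}(\nu')^{1/p}\le(1+z^{1/p})\operatorname{cost}(\hat\nu)^{1/p}+z^{1/p}\operatorname{cost}(\nu^*)^{1/p}.$$
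Under (1), convexity then gives $\mathbb E\operatorname{cost}(\nu')\le(1+2z^{1/p})^p(\operatorname{cost}(\nu^*)+\alpha)$. This step is post-processing and costs no privacy.

## 6 Matching lower bounds

The lower bounds place no restriction on the running time or on the support of the output.

**Theorem 6.1.** For every $p\ge1$ and $z\ge1$, there are $\alpha_0,c_0>0$ such that the following holds. Let $d\ge2$ and $s\le2^{\lfloor d/2\rfloor}$. Suppose that an algorithm satisfies $\mathbb E\operatorname{cost}(\hat\nu)\le z\,\mathsf{OPT}_m+\alpha_0$ on every dataset.

(a) If it is $(\varepsilon,\delta)$-DP with $e^{-c_0d}\le\delta\le c_0(r/(nk))^2$, then $k\ge c_0\,\varphi(u)\sqrt{d\Lambda}/\varepsilon$.

(b) If it is $\varepsilon$-DP, then $k\ge c_0\,ud/\varepsilon$.

Here $nk/r$ is the number of people, so the upper bound on $\delta$ is of the usual inverse-polynomial kind.

*Proof (sketch).* Half of the coordinates separate the data into about $s$ clusters. The other half hold an independent mean estimation problem in each cluster. An accurate barycenter solves these problems on average. We apply a fingerprinting argument to the groups of clusters that one person controls. The full proof is in Appendix C.8. ∎

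**Corollary 6.2 (Sharp thresholds).** Fix $p\ge1$ and a sufficiently small $\alpha>0$. There are constants $c_1,C_1>0$, depending only on $p$ and $\alpha$, such that the following hold for all $r$ and $m$.

(a) Suppose that $\delta\le c_1(r/(nk))^2$ and $d\ge C_1\Lambda\log^2(2nk)$. Let $k^*=\varphi(u)\sqrt{d\Lambda}/\varepsilon$. If $k\ge C_1k^*$, a polynomial-time $(\varepsilon,\delta)$-DP, $(m,\alpha)$-accurate algorithm exists. If $k<c_1k^*$, none exists with any running time.

(b) Suppose that $d\ge2$ and $s\le2^{\lfloor d/2\rfloor}$. An $\varepsilon$-DP, $(m,\alpha)$-accurate algorithm exists if $k\ge C_1ud/\varepsilon$, and does not exist if $k<c_1ud/\varepsilon$.

*Proof.* In (a), the condition on $d$ makes the bracket in (1) $O_\alpha(\sqrt{d\Lambda})$. For large $C_1$, it also gives $\Lambda\le c_0d$ and $n\le2^{\lfloor d/2\rfloor}$. Now apply Theorems 5.3 and 6.1(a). For (b), apply Proposition 5.5 and Theorem 6.1(b). ∎

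Taking $r=n=2^{\lfloor d/2\rfloor}$ in Theorem 6.1 explains why Corollary 5.4 restricts the benchmark. With arbitrary distributions and $\delta\le c_0/k^2$, competing with all measures requires $k=2^{\Omega(d)}$.

## 7 Conclusion

In high dimension and at fixed accuracy, a private barycenter of $k$ populations requires the same $k$ as a private mean of $k$ vectors, up to a constant factor. It can also be computed in polynomial time. This confirms the expectation of Gu et al. (2025) that averaging makes privacy cheaper, since releasing even one population accurately requires $n$ exponential in $d$ (Theorem 6.1 with $k=1$).

It remains open to find the optimal dependence on $\alpha$, which matters most in low dimension. There, privatizing each marginal separately can be better than our bounds. An efficient algorithm at the pure DP threshold, and the thresholds in the local model, are also open. Our results are theoretical: the grid in Algorithm 2 is too large for practical use at high accuracy.

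## References

- M. Agueh and G. Carlier (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*
- J. Altschuler and E. Boix-Adserà (2021). Wasserstein barycenters can be computed in polynomial time in fixed dimension. *JMLR*.
- J. Altschuler and E. Boix-Adserà (2022). Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*
- B. Awerbuch, Y. Azar, E. Grove, M.-Y. Kao, P. Krishnan and J. Vitter (1995). Load balancing in the $L_p$ norm. *FOCS*.
- M.-F. Balcan, T. Dick, Y. Liang, W. Mou and H. Zhang (2017). Differentially private clustering in high-dimensional Euclidean spaces. *ICML*.
- R. Bassily, A. Smith and A. Thakurta (2014). Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*.
- M. Boedihardjo, T. Strohmer and R. Vershynin (2024). Private measures, random walks, and synthetic data. *Probab. Theory Related Fields*.
- M. Bun and T. Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
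- M. Bun, J. Ullman and S. Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- A. Chaturvedi, H. Nguyen and L. Zakynthinou (2021). Differentially private decomposable submodular maximization. *AAAI*.
- K. Chaudhuri, C. Monteleoni and A. Sarwate (2011). Differentially private empirical risk minimization. *JMLR*.
- C. Dwork, F. McSherry, K. Nissim and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- C. Dwork and A. Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- V. Feldman, A. McMillan, S. Sivakumar and K. Talwar (2024). Instance-optimal private density estimation in the Wasserstein distance. arXiv:2406.19566.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi and A. Sealfon (2024). Individualized privacy accounting via subsampling with applications in combinatorial optimization. arXiv:2405.18534.
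- B. Ghazi, R. Kumar and P. Manurangsi (2020). Differentially private clustering: tight approximation ratios. *NeurIPS*.
- A. Gu, S. Kunapuli, M. Bun, E. Chien and K. Greenewald (2025). Differentially private Wasserstein barycenters. arXiv:2510.03021.
- A. Gupta, K. Ligett, F. McSherry, A. Roth and K. Talwar (2010). Differentially private combinatorial optimization. *SODA*.
- M. Hardt and K. Talwar (2010). On the geometry of differential privacy. *STOC*.
- Y. He (2026). Intrinsic-dimensional Wasserstein guarantees for private synthetic measures. arXiv:2609.17624.
- Y. He, R. Vershynin and Y. Zhu (2023). Algorithmically effective differentially private synthetic data. *COLT*.
- Z. Izzo, S. Silwal and S. Zhou (2021). Dimensionality reduction for Wasserstein barycenter. *NeurIPS*.
- W. Johnson and J. Lindenstrauss (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*
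- M. Kirszbraun (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*
- G. Luise, S. Salzo, M. Pontil and C. Ciliberto (2019). Sinkhorn barycenters with free support via Frank–Wolfe algorithm. *NeurIPS*.
- K. Makarychev, Y. Makarychev and I. Razenshteyn (2019). Performance of Johnson–Lindenstrauss transform for $k$-means and $k$-medians clustering. *STOC*.
- F. McSherry and K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- N. Peter, E. Tsfadia and J. Ullman (2023). Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604.
- L. Portales, E. Pauwels and E. Cazelles (2025). Sample complexity of optimal transport barycenters with discrete support. arXiv:2505.21274.
- L. Shapley (1962). Complements and substitutes in the optimal assignment problem. *Naval Res. Logist. Quart.*
- T. Steinke and J. Ullman (2016). Between pure and approximate differential privacy. *J. Privacy and Confidentiality*.
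- T. Steinke and J. Ullman (2017). Tight lower bounds for differentially private selection. *FOCS*; arXiv:1704.03024.
- J. Wang and W. Xie (2025). Closing the gap: efficient algorithms for discrete Wasserstein barycenters. arXiv:2511.04607.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Related work

The closest work is Gu et al. (2025), from which we take the problem, its normalization and the idea of splitting marginals. Their first algorithm builds on private synthetic measures (Boedihardjo et al., 2024; He et al., 2023). Such measures can adapt to favorable inputs (Feldman et al., 2024; He, 2026), but in the worst case they need exponentially many points.

Without privacy, barycenters are computable in polynomial time in fixed dimension and are NP-hard in general (Altschuler and Boix-Adserà, 2021, 2022). Wang and Xie (2025) give a multiplicative approximation scheme for $p=2$. Luise et al. (2019) build entropic barycenters one atom at a time, and our quadratic charge resembles the potentials used in greedy load balancing (Awerbuch et al., 1995). Sampling rates like those in Lemma B.4 are known for sparse barycenters (Portales et al., 2025).

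Gupta et al. (2010) showed that the privacy cost of a greedy algorithm need not grow with its number of steps. Their analysis and its extensions (Chaturvedi et al., 2021; Ghazi et al., 2024) are applied mainly to objectives that are sums over individuals. Transport costs couple the individuals through the marginal constraints, and Lemma 4.1 is what handles this coupling.

Projecting and then lifting is standard in private clustering (Balcan et al., 2017; Ghazi et al., 2020). Kirszbraun's theorem is used to analyze such projections by Makarychev et al. (2019) and Izzo et al. (2021). Our lift combines stability from regularization (Chaudhuri et al., 2011) with noisy gradient descent (Bassily et al., 2014) and the regret bound of Zinkevich (2003).

Our lower bounds adapt known methods: fingerprinting (Bun et al., 2014) with a beta prior (Steinke and Ullman, 2017), replication of records to obtain the factor $\sqrt\Lambda$ (Steinke and Ullman, 2016), and packing (Hardt and Talwar, 2010). The case $r=1$ is an analogue of the clustering lower bound of Peter et al. (2023).

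## B Additional preliminaries and lemmata

### B.1 Differential privacy

We use post-processing and basic composition (Dwork and Roth, 2014), together with the following facts. They hold for any symmetric neighbor relation.

**Lemma B.1.**

(a) *Exponential mechanism* (McSherry and Talwar, 2007). If $y$ is drawn from a finite set $Y$ proportionally to $e^{-\lambda H(y)}$, then $\mathbb EH(y)\le\min H+\lambda^{-1}\log|Y|$. If $H$ has sensitivity $\Delta$, the draw is $2\lambda\Delta$-DP.

(b) *Gaussian composition* (Bun and Steinke, 2016). Answering $L$ adaptive queries of Euclidean sensitivity $\Delta$ with Gaussian noise of standard deviation $3\Delta\sqrt{L\Lambda}/\varepsilon$ per coordinate is $(\varepsilon,\delta)$-DP.

(c) *Group privacy.* If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $\mathcal D,\mathcal D'$ are joined by $h$ neighbor steps, then $\Pr[\mathcal A(\mathcal D)\in E]\le e^{h\varepsilon}(\Pr[\mathcal A(\mathcal D')\in E]+h\delta)$.

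### B.2 Euclidean geometry

**Lemma B.2** (Johnson and Lindenstrauss, 1984). Fix $N\ge2$ points of $\mathbb R^d$ and $\gamma\in(0,1/2]$. Let $d'=\lceil C\gamma^{-2}\log(N/\gamma)\rceil$ for a large absolute constant $C$. With probability at least $1-\gamma$, a $d'\times d$ matrix with independent $\mathcal N(0,1/d')$ entries multiplies every pairwise distance by a factor in $[(1+\gamma)^{-1},1+\gamma]$.

**Lemma B.3** (Kirszbraun, 1934). A Lipschitz map from a subset of a Euclidean space into a closed Euclidean ball extends to the whole space, with the same Lipschitz constant and with values in the same ball.

By a volume argument, $B$ has a $(1/q)$-net of size at most $(2q)^d$. We also use the elementary implication
$$0\le a\le1,\quad b,t\ge0,\quad a\le b+t\quad\Longrightarrow\quad a^p\le b^p+pt.\tag{2}$$

### B.3 Optimal transport

Let $c$ take values in $[0,1]$. Mixing couplings shows that $W_c$ is convex in each argument. Gluing with a maximal coupling shows that it is $1$-Lipschitz in each argument for total variation distance.

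**Lemma B.4.** Let $\hat\mu$ be the empirical measure of $N$ draws from $\mu$. The draws are either independent, or made without replacement from a list whose empirical measure is $\mu$. If $\mu$ or $\nu$ has at most $m$ atoms, then
$$\mathbb EW_c(\hat\mu,\nu)\le W_c(\mu,\nu)+\tfrac12\sqrt{m/N}.$$

*Proof.* Suppose that $\nu$ has at most $m$ atoms. Transport $\hat\mu$ by the conditional kernel of an optimal coupling of $\mu$ and $\nu$. This has expected cost $W_c(\mu,\nu)$ and produces a measure $\tilde\nu$ on the atoms of $\nu$.

Each weight $\tilde\nu(a)$ is a sample mean of $[0,1]$-valued quantities with mean $\nu(a)$, so its variance is at most $\nu(a)/N$. Hence
$$\mathbb E\|\tilde\nu-\nu\|_{\mathsf{TV}}\le\tfrac12\sum_a\sqrt{\nu(a)/N}\le\tfrac12\sqrt{m/N}.$$
If instead $\mu$ has at most $m$ atoms, the same calculation bounds $\mathbb E\|\hat\mu-\mu\|_{\mathsf{TV}}$. In both cases the Lipschitz property finishes the proof. ∎

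## C Deferred proofs

### C.1 Proof of Lemma 4.1

**Step 1: an additional point lowers every increment.** Let $\mathbf x^+$ be $\mathbf x$ with one more point. We claim that
$$h_{\mathbf x^+}(S,y)\le h_{\mathbf x}(S,y)\qquad\text{for all }S,y.\tag{3}$$

Let $M_1$ be an optimal matching of $S+y$ to the slots of $\mathbf x$. Let $M_2$ be an optimal matching of $S$ to the slots of $\mathbf x^+$. Repeated atoms count as distinct vertices.

The new atom $y$ is covered only by $M_1$, so it is the endpoint of an alternating path in $M_1\cup M_2$. The path enters each slot by an edge of $M_1$, so all of its slots belong to $\mathbf x$. Every atom of $S$ is covered by both matchings, so the path ends at a slot that $M_2$ does not use.

Exchange the two matchings along this path. We obtain a matching of $S$ to the slots of $\mathbf x$ and a matching of $S+y$ to the slots of $\mathbf x^+$, with the same total cost. Thus
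$$\Phi_{\mathbf x}(S)+\Phi_{\mathbf x^+}(S+y)\le\Phi_{\mathbf x}(S+y)+\Phi_{\mathbf x^+}(S),$$
which is (3).

**Step 2: the final saving is small.** Take an optimal matching of $S_T$ to $\mathbf x^+$. Move the atoms of the extra point, one at a time, to a currently least loaded point of $\mathbf x$.

Before each move, the $n$ points of $\mathbf x$ carry fewer than $nq^2$ atoms. The new slot therefore has price at most $(q^2-1)/q$. Moving the atom whose old slot had price $(a-1)/q$ increases the cost by at most $1+q-a/q$. Hence
$$\Phi_{\mathbf x}(S_T)-\Phi_{\mathbf x^+}(S_T)\le\sum_{a\ge1}(1+q-a/q)_+\le\frac{q(1+q)^2}2\le2q^3.$$
By (3) and telescoping,
$$\sum_t|h_{\mathbf x}(S_{t-1},y_t)-h_{\mathbf x^+}(S_{t-1},y_t)|\le2q^3.$$

If $\mathbf x$ and $\mathbf x'$ differ in one entry, they have a common extension $\mathbf x^+$, up to ordering. Applying the last bound to both, and changing the $r$ entries one at a time, gives
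$$\sum_t|h_{\mathbf x}(S_{t-1},y_t)-h_{\mathbf x'}(S_{t-1},y_t)|\le4rq^3.\tag{4}$$

**Step 3: each term is at most $2$.** We show that if $|S|=t$ and $\mathbf x$ has $n$ points, then
$$\big|h_{\mathbf x}(S,y)-\lfloor t/n\rfloor/q\big|\le1.$$
For the upper bound, add $y$ to a least loaded point in an optimal assignment of $S$.

For the lower bound, take an optimal assignment of $S+y$. Some point $j$ has load at least $\lfloor t/n\rfloor+1$. Delete $y$. If $y$ was not assigned to $j$, move one atom of $j$ into its place. Only the load of $j$ changes, so the charge falls by at least $\lfloor t/n\rfloor/q$. The transport cost rises by at most $1$.

Thus every term in (4) is at most $2$, and the sum of squares is at most $8rq^3$. ∎

### C.2 Proof of Lemma 4.2

Fix neighbors $\mathcal D,\mathcal D'$. All probabilities refer to the run on $\mathcal D$, and $\mathbb E_t$ is expectation given $S_{t-1}$. Let $\Delta_t=H_{\mathcal D'}(S_{t-1},y_t)-H_{\mathcal D}(S_{t-1},y_t)$. The log-likelihood ratio of the sequence is $\mathcal L=\sum_t\mathcal L_t$, where
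$$\mathcal L_t=\lambda\Delta_t+\log\mathbb E_te^{-\lambda\Delta_t}.$$

Set $\beta=2\Lambda/\varepsilon\ge1$ and $Z_t=\beta\lambda\Delta_t$. Every sequence satisfies $\sum_tZ_t^2\le1/16$, and in particular $|Z_t|\le1/4$.

For $|x|\le1/4$ we have
$$e^{-x}\le1-x+x^2,\qquad e^{x-3x^2}\le1+x-x^2.$$
The second inequality follows from $\log(1+w)\ge w-w^2$ with $w=x-x^2$, since $w^2\le2x^2$.

By Jensen's inequality, $(\mathbb E_te^{-\lambda\Delta_t})^\beta\le\mathbb E_te^{-Z_t}$. With $A_t=\mathbb E_t[Z_t-Z_t^2]$, it follows that
$$\mathbb E_te^{\beta\mathcal L_t-3Z_t^2}\le\mathbb E_te^{Z_t-3Z_t^2}\cdot\mathbb E_te^{-Z_t}\le(1+A_t)(1-A_t)\le1.$$
Iterating gives $\mathbb E\exp(\beta\mathcal L-3\sum_tZ_t^2)\le1$, so $\mathbb Ee^{\beta\mathcal L}\le e^{3/16}$. By Markov's inequality,
$$\Pr[\mathcal L>\varepsilon]\le e^{3/16-2\Lambda}\le\delta.$$
Outside this event the likelihood ratio is at most $e^\varepsilon$, which proves the lemma. ∎

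### C.3 Proof of Theorem 4.3

*(Runtime)* The algorithm solves $O(Tk|Y|)$ matching problems of polynomial size.

*(Privacy)* By Lemma 4.1 and the triangle inequality in $\mathbb R^T$, the score $H=\sum_ih_{\mathbf x_i}$ satisfies the hypothesis of Lemma 4.2 with
$$\sqrt V=3Rq^{3/2}\ge\sum_i\sqrt{8r_iq^3}.$$

*(Utility)* Fix $S$ with $|S|=t$, and let $\ell_j$ be the loads in an optimal assignment of $S$ to $\mathbf x_i$. For every $j$ and $y$,
$$h_{\mathbf x_i}(S,y)\le c(x_{ij},y)+\ell_j/q.$$
Average over $(j,y)$ drawn from an optimal coupling of $\mu_i$ and $\nu$. Since $j$ is uniform on $[n]$,
$$\mathbb E_{y\sim\nu}h_{\mathbf x_i}(S,y)\le W_c(\mu_i,\nu)+\frac t{nq}.$$
Hence $\min_y\frac1k\sum_ih_{\mathbf x_i}(S,y)\le\operatorname{cost}^c(\nu)+t/(nq)$. Apply Lemma B.1(a) and sum over $t=0,\dots,T-1$. As $T=nq^2$,
$$\mathbb E\,\frac1{kT}\sum_i\Phi_{\mathbf x_i}(S_T)\le\operatorname{cost}^c(\nu)+\frac q2+\frac{\log|Y|}{\lambda k}.\tag{5}$$

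Now take an optimal assignment of $S_T$ to $\mathbf x_i$, with transport cost $A$ and loads $\ell_j$. The loads have mean $q^2$, so
$$\Phi_{\mathbf x_i}(S_T)=A+\frac1{2q}\sum_j(\ell_j-q^2)^2+\frac{Tq}2-\frac T{2q}.$$
Reassigning $\frac12\sum_j|\ell_j-q^2|$ atoms makes all loads equal, at a cost of at most $1$ per atom. Using $|a|/2\le a^2/(2q)+q/8$, we obtain
$$T\,W_c(\mu_i,\nu_{S_T})\le A+\frac12\sum_j|\ell_j-q^2|\le\Phi_{\mathbf x_i}(S_T)-\frac{Tq}2+\frac T{2q}+\frac T{8q}.$$
Divide by $T$, average over $i$ and apply (5). The terms $q/2$ cancel, leaving an excess of at most $5/(8q)+\log|Y|/(\lambda k)$. ∎

### C.4 Proof of Lemma 5.1

Every $\omega\in\mathcal U$ has total mass $rq^2$ in the changed columns. Therefore
$$\sum_t\|G_{\mathbf x}(\omega)_t-G_{\mathbf x'}(\omega)_t\|\le2rq^2.$$
Each block $G_{\mathbf x}(\omega)_t$ and $G_{\mathbf x'}(\omega)_t$ has norm at most $1$. It follows that
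$$\|G_{\mathbf x}(\omega)-G_{\mathbf x'}(\omega)\|^2\le4rq^2,\qquad|\Psi_{\mathbf x}(\omega)-\Psi_{\mathbf x'}(\omega)|\le rq^2+4rq\le5rq^2.\tag{6}$$

The map $G_{\mathbf x}$ is linear. Expanding the quadratic $\Psi_{\mathbf x}$ at $\pi$ and using first-order optimality gives the first inequality below. The second follows from (6) and the optimality of $\pi'$:
$$\frac1q\|G_{\mathbf x}(\pi')-G_{\mathbf x}(\pi)\|^2\le\Psi_{\mathbf x}(\pi')-\Psi_{\mathbf x}(\pi)\le10rq^2.$$
Combining this with (6) at $\omega=\pi'$,
$$\|G_{\mathbf x}(\pi)-G_{\mathbf x'}(\pi')\|\le\sqrt{10rq^3}+2q\sqrt r\le6\sqrt r\,q^{3/2}.\qquad∎$$

### C.5 Proof of Theorem 5.2

*(Runtime)* The grid cubes centered at the points of $Y$ have disjoint interiors and lie in the unit ball, whose volume is at most $(2\pi e/d')^{d'/2}$. Thus $|Y|\le(5q)^{d'}$, and $Y$ can be enumerated coordinate by coordinate. All steps take time $\operatorname{poly}(n,k,d,q,|Y|)$.

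*(Privacy)* Condition on $\Pi$, which is independent of the data. Then $c$ is a fixed function with values in $[0,1]$, so Step 3 is $(\varepsilon/2,\delta/2)$-DP by Theorem 4.3.

Given $S$ and the earlier noisy gradients, the functions $c_t$ and $g_t$ are fixed, and $\|g_t\|\le1$ on $B$. By Lemma 5.1, each averaged gradient has sensitivity at most $6Rq^{3/2}/k$. By Lemma B.1(b) with $L=q^2$, Step 5 is $(\varepsilon/2,\delta/2)$-DP. Basic composition gives the claim.

*(Utility)* With probability at least $1-\gamma$, the conclusion of Lemma B.2 holds for the data points and the origin. Failure contributes at most $\gamma$ to the expected cost, so fix a successful $\Pi$. The projection onto $B'$ is then inactive on the data, and all data points $x,x'$ satisfy
$$(1+\gamma)^{-2}\|x-x'\|\le\|\psi(x)-\psi(x')\|\le\|x-x'\|.$$
By Lemma B.3, there are a $1$-Lipschitz map $F:\mathbb R^d\to B'$ and a $(1+\gamma)^2$-Lipschitz map $F':\mathbb R^{d'}\to B$ with $F(x)=\psi(x)$ and $F'(\psi(x))=x$ on the data. These maps are used only in the analysis.

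*The projected solution is good.* Push an optimal barycenter forward by $F$, and round each coordinate toward zero to the grid. Rounding lands in $Y$ and moves points by at most $\gamma$. By (2), the resulting measure has $\operatorname{cost}^c$ at most $\mathsf{OPT}_\infty+p\gamma$. Theorem 4.3 gives
$$\mathbb E\operatorname{cost}^c(\nu_S)\le\mathsf{OPT}_\infty+(p+1)\gamma+\frac{48Rq^{3/2}\log(2/\delta)\,d'\log(5q)}{\varepsilon k}.\tag{7}$$

*One lift is good for all the plans.* Condition also on $S$, and set $y_t^*=F'(v_t)$. This point does not depend on the Gaussian noise. For every data point $x$,
$$\|x-y_t^*\|\le(1+\gamma)^2\|\psi(x)-v_t\|\le\|\psi(x)-v_t\|+3\gamma.$$
So $\|x-y_t^*\|^p\le c(x,v_t)+3p\gamma$ by (2). Define the convex functions
$$f_l(y)=\frac1{kT}\sum_{i,t,j}\pi^{il}_{tj}\|x_{ij}-y_t\|^p.$$
Since $\pi^{il}/T$ is a coupling, $\operatorname{cost}(\nu_{y^l})\le f_l(y^l)$.

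The penalty in $\Psi_{\mathbf x_i}$ lies in $[0,\gamma T]$. Hence $\pi^{il}/T$ has $c$-cost at most $W_c(\mu_i,\nu_S)+\gamma$, and
$$f_l(y^*)\le\operatorname{cost}^c(\nu_S)+(3p+1)\gamma\qquad\text{for every }l.\tag{8}$$

*Gradient descent competes with this lift.* Projection onto $B^T$ is nonexpansive, so
$$2\eta\langle\tilde G^l,y^l-y^*\rangle\le\|y^l-y^*\|^2-\|y^{l+1}-y^*\|^2+\eta^2\|\tilde G^l\|^2.$$
Given the earlier noise, the mean of $(p/T)\tilde G^l$ is a subgradient of $f_l$ at $y^l$. Also $\|y^1-y^*\|^2\le T$ and $\mathbb E\|\tilde G^l\|^2\le T(1+d\sigma^2)$. Summing over $l$ and using convexity,
$$\frac1{q^2}\sum_l\mathbb E\big[f_l(y^l)-f_l(y^*)\big]\le p\Big(\frac1{2\eta q^2}+\frac{\eta(1+d\sigma^2)}2\Big)\le\frac{p(1+\sigma\sqrt d)}q.\tag{9}$$
Combining (7), (8) and (9), and substituting $\sigma$ and $d'$, proves the theorem. ∎

### C.6 Proof of Theorem 5.3

Let $q=\lceil C/\alpha\rceil$ for a large $C=C(p)$. Set
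$$k'=\max\{1,\lfloor n/(mq^2)\rfloor\},\qquad n'=\lfloor n/k'\rfloor.$$
Considering the cases $n\ge mq^2$ and $n<mq^2$ separately shows that $n'\le n/k'\le2q^2s$.

Randomly permute the indices of each marginal, form $k'$ pieces of size $n'$, and discard the remainder. Run Algorithm 2 on the $kk'$ pieces with radius
$$R=\min\{r,\sqrt{k'r}\}=k'\varphi(r/k').$$
The output has $n'q^2\le2sq^4$ atoms.

*(Privacy)* Fix the permutations. A neighbor changes $r_1,\dots,r_{k'}$ entries in the pieces of one marginal, with $\sum_ar_a\le r$. Then $\sum_a\sqrt{r_a}\le R$, by integrality and the Cauchy–Schwarz inequality. So Theorem 5.2 applies.

*(Utility)* Let $\operatorname{cost}'$ be the objective of the split dataset. If $k'=1$, it equals $\operatorname{cost}$.

Otherwise $n'\ge mq^2$, and the discarded fraction is at most $k'/n\le q^{-2}$. Convexity of $W_p^p$ in its first argument gives
$$\operatorname{cost}(\nu)\le\operatorname{cost}'(\nu)+q^{-2}\qquad\text{for every }\nu\text{ on }B.$$
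Lemma B.4, applied to an optimal $m$-atom measure, gives
$$\mathbb E\min_\nu\operatorname{cost}'(\nu)\le\mathsf{OPT}_m+\frac1{2q}.$$

In both cases,
$$\frac R{kk'}=\frac{\varphi(r/k')}k\le\frac{2q^2\varphi(u)}k.$$
Theorem 5.2 therefore yields
$$\mathbb E\operatorname{cost}(\hat\nu)-\mathsf{OPT}_m\lesssim_p\frac1q+\frac{q^{7/2}\varphi(u)}{\varepsilon k}\Big(\sqrt{d\Lambda}+q^2\Lambda\log q\,\log(nkq)\Big).$$
Under (1), the excess is at most $\alpha$.

If $m\ge n$, then $k'=1$ and $R=\sqrt r=\varphi(u)$. This saves a factor $q^2$ in both the bound and the number of atoms. ∎

### C.7 Proofs of Corollary 5.4 and Proposition 5.5

In both proofs, $q=\lceil C(p)/\alpha\rceil$ for a large $C(p)$, and $\mathcal C$ is a $(1/q)$-net of $B$ with $|\mathcal C|\le(2q)^d$.

*Corollary 5.4.* Draw $n=\lceil dmq^6\log(2q)\rceil$ independent points from each $\mu_i$, forming $\hat\mu_i$. Run the algorithm of Appendix C.6 with this $q$ and with $r=n$, so that $\varphi(u)=\sqrt m$. Replacing one measure affects only its own samples, so the algorithm is private.

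By Lemma B.4, the expected $m$-atom optimum of the samples is at most $\mathsf{OPT}_m+1/q$. It remains to transfer the cost of the output from the samples to the true marginals.

The output has a fixed number $T\le2mq^4$ of equally weighted atoms. For fixed $\nu$, convexity gives $\mathbb EW_p^p(\hat\mu_i,\nu)\ge W_p^p(\mu_i,\nu)$. Changing one sample changes $W_p^p(\hat\mu_i,\nu)$ by at most $1/n$. By the bounded differences inequality, this variable is sub-Gaussian with variance proxy $1/(4n)$. Taking a maximum over $\mathcal C^T$ and using (2),
$$\mathbb E\sup_{y\in B^T}\big[W_p^p(\mu_i,\nu_y)-W_p^p(\hat\mu_i,\nu_y)\big]\le\frac{2p}q+\sqrt{\frac{dT\log(2q)}{2n}}\le\frac{2p+1}q.$$
Since $\log(nk/\alpha)\lesssim_p\log(mdk/\alpha)$, the corollary follows. ∎

*Proposition 5.5.* Let $T=sq^2$. Draw $T$ independent points from a measure attaining $\mathsf{OPT}_m$, and round them to $\mathcal C$. Either that measure or every marginal has at most $s$ atoms. By Lemma B.4 and (2), some $y\in\mathcal C^T$ therefore has $\operatorname{cost}(\nu_y)\le\mathsf{OPT}_m+(p+1)/q$.

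The score $\operatorname{cost}(\nu_y)$ has sensitivity $r/(nk)$. By Lemma B.1(a), the $\varepsilon$-DP exponential mechanism on $\mathcal C^T$ adds expected error at most
$$\frac{2rTd\log(2q)}{\varepsilon nk}=\frac{2udq^2\log(2q)}{\varepsilon k}.$$
Under the hypothesis, the total excess is at most $\alpha$. ∎

### C.8 Proof of Theorem 6.1

Choose $\theta\in(0,1/6]$ and $\alpha_0>0$, depending only on $p$ and $z$, such that
$$(z\sqrt\theta+\alpha_0)^{1/p}+\sqrt\theta\le\frac1{256}.$$
The constant $c_0$ will be small in terms of $\theta$. Steps 1–4 prove (a), and Step 5 proves (b).

**Step 1: the instance.** Set
$$d_0=\lfloor d/2\rfloor,\qquad w=\lceil n/s\rceil,\qquad g=\lfloor n/w\rfloor.$$
Then $gw\ge n/2$ and $r/w\ge u/2$.

A maximal $(1/8)$-separated subset of the ball of radius $1/4$ in $\mathbb R^{d_0}$ has at least $2^{d_0}\ge s$ points. Choose distinct anchors $o_1,\dots,o_g$ from it. In each marginal, give $w$ entries to each of $g$ clusters. If entries remain, then $g<s$, and we place them at $(o_0,0)$ for one more anchor $o_0$.

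For $v\in[-1,1]^{d_0}$, let
$$\iota_a(v)=\Big(o_a,\ \frac v{4\sqrt{d_0}}\Big)\in B,$$
with a zero coordinate appended if $d$ is odd. For $P=(P_1,\dots,P_g)\in[-1,1]^{gd_0}$, let $\nu^P$ put mass $w/n$ at each $\iota_a(P_a)$ and the remaining mass at $(o_0,0)$. This measure has at most $s\le m$ atoms.

Let $K=\lfloor\Lambda/(8\varepsilon)\rfloor$. For small $c_0$ we have $\Lambda\ge8$, so $K\ge\Lambda/(16\varepsilon)$. List the $kw$ entries of each cluster, marginal by marginal. Cut the list into runs of length $K\min\{r,w\}$, the last possibly shorter. The number of runs is
$$N=\Big\lceil\frac{kw}{K\min\{r,w\}}\Big\rceil.$$

Draw the coordinates of $P$ independently, with density proportional to $(1-\xi^2)^{\theta-1}$ on $(-1,1)$. Each has second moment $1/(1+2\theta)$. Given $P$, draw independent vectors $X_{at}\in\{\pm1\}^{d_0}$ for $a\in[g]$ and $t\in[N]$, with independent coordinates and mean $P_a$. Set every entry in run $t$ of cluster $a$ to $\iota_a(X_{at})$.

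Finally, let $b=\max\{1,\lfloor r/w\rfloor\}\le g$. Partition the clusters into at most $2g/b$ blocks of size at most $b$. Changing run $t$ in all clusters of one block takes at most $h_t$ neighbor steps, where
$$1\le h_t\le2K,\qquad\sum_th_t\le4k\max\{1,w/r\}\le\frac{4nk}r.\tag{10}$$
To see this, consider two cases.

- If $r\ge w$, a run covers at most $K$ marginals. The block has at most $bw\le r$ entries in each, so one step per marginal suffices.
- If $r<w$, then $b=1$. Cut the cluster's list into at most $2kw/r$ pieces of length $r$, the last possibly shorter. Each piece meets at most two marginals, and each run consists of at most $K$ pieces.

**Step 2: an accurate barycenter estimates $P$.** We have $\mathbb E\|X_{at}-P_a\|^2\le2\theta d_0$. So the expected distance from an entry to its own atom of $\nu^P$ is at most $\sqrt\theta$. As distances are at most $1$,
$$\mathbb EW_1(\mu_i,\nu^P)\le\sqrt\theta,\qquad\mathbb E\,\mathsf{OPT}_m\le\mathbb E\operatorname{cost}(\nu^P)\le\sqrt\theta.$$
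Accuracy, the triangle inequality and Jensen's inequality give
$$\mathbb EW_1(\hat\nu,\nu^P)\le(z\sqrt\theta+\alpha_0)^{1/p}+\sqrt\theta\le\frac1{256}.$$

Let $f\in[-1,1]^{gd_0}$ minimize $W_1(\hat\nu,\nu^f)$. This is a post-processing of $\hat\nu$, and $W_1(\nu^f,\nu^P)\le2W_1(\hat\nu,\nu^P)$.

In a coupling of $\nu^P$ and $\nu^f$, mass at $\iota_a(P_a)$ either goes to $\iota_a(f_a)$ or travels at least $1/8$. Since $\|f_a-P_a\|\le2\sqrt{d_0}$, in both cases it travels at least $\|f_a-P_a\|/(16\sqrt{d_0})$. Using $w/n\ge1/(2g)$,
$$\frac1g\sum_a\mathbb E\|f_a-P_a\|\le64\sqrt{d_0}\ \mathbb EW_1(\hat\nu,\nu^P)\le\frac{\sqrt{d_0}}4.$$
Consequently,
$$\sum_a\mathbb E\langle f_a,P_a\rangle\ge gd_0\Big(\frac1{1+2\theta}-\frac14\Big)\ge\frac{gd_0}2.\tag{11}$$

**Step 3: the estimate correlates with the data.** We use the fingerprinting identity of Steinke and Ullman (2017, Lemma 10), and include its short derivation.

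Fix $a$ and a coordinate $j$, and let $Q(\xi)=\mathbb E[f_{aj}\mid P_{aj}=\xi]$. This is a polynomial in $\xi$. For $x=\pm1$,
$$\frac d{d\xi}\log\frac{1+x\xi}2=\frac{x-\xi}{1-\xi^2}.$$
Therefore
$$\mathbb E\Big[f_{aj}\sum_t(X_{atj}-\xi)\ \Big|\ P_{aj}=\xi\Big]=(1-\xi^2)Q'(\xi).$$
Integration by parts gives
$$\int_{-1}^1(1-\xi^2)^\theta Q'(\xi)\,d\xi=2\theta\int_{-1}^1\xi Q(\xi)(1-\xi^2)^{\theta-1}d\xi.$$
Summing over $a$ and $j$, and using (11),
$$\sum_{a,t}\mathbb E\langle f_a,X_{at}-P_a\rangle=2\theta\sum_a\mathbb E\langle f_a,P_a\rangle\ge\theta gd_0.\tag{12}$$

**Step 4: privacy limits the correlation.** For a block $J$ and a run $t$, let
$$Z=\sum_{a\in J}\langle f_a,X_{at}-P_a\rangle\le2bd_0.$$
Let $f'$ be the estimate obtained when $(X_{at})_{a\in J}$ is replaced by an independent copy, given $P$. Define $Z'$ like $Z$, with $f'$ in place of $f$ and with the original $X_{at}$.

Given $P$ and $f'$, the variable $Z'$ is a sum of at most $bd_0$ independent centered terms, each with range of length at most $2$. For $\tau=\sqrt{2bd_0\Lambda}$, Hoeffding's inequality gives $\Pr[Z'>\tau]\le\delta$.

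Apply Lemma B.1(c) conditionally on $P$ and both datasets. Since $h_t\varepsilon\le\Lambda/4$,
$$\Pr[Z>\tau]\le\delta^{-1/4}(1+h_t)\delta\le2h_t\delta^{3/4}.$$
Thus $\mathbb EZ\le\tau+4bd_0h_t\delta^{3/4}$. Sum over blocks and runs, use (10) and (12), and divide by $gd_0$:
$$\theta\le N\sqrt{\frac{8\Lambda}{bd_0}}+\frac{32nk}r\,\delta^{3/4}.$$
The last term is at most $32c_0^{3/4}\le\theta/2$. Hence
$$N\ge\theta\sqrt{\frac{bd_0}{32\Lambda}}.$$

Since $\Lambda\le c_0d$, this forces $N\ge2$ when $c_0$ is small. The definition of $N$ then gives
$$k\ \ge\ \frac{NK}2\min\{1,r/w\}\ \gtrsim\ \theta\sqrt b\,\min\{1,r/w\}\,\frac{\sqrt{d\Lambda}}\varepsilon.$$
Finally, $\sqrt b\,\min\{1,r/w\}\ge\varphi(r/w)/\sqrt2\ge\varphi(u)/(2\sqrt2)$. This proves (a).

**Step 5: pure privacy.** Keep the same clusters and blocks. Draw $P$ uniformly from $\{\pm1\}^{gd_0}$, and set every entry of cluster $a$ to $\iota_a(P_a)$. Now $\mathsf{OPT}_m=0$, and the argument of Step 2 again gives (11).

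By the count in (10), resampling the vectors $P_a$ of one block $J$ takes at most $h=4k\max\{1,w/r\}$ neighbor steps. The estimate computed after resampling is independent of the original vectors. For $Z=\sum_{a\in J}\langle f_a,P_a\rangle$ and $\beta>0$, Jensen's inequality, group privacy and Hoeffding's lemma give
$$e^{\beta\,\mathbb EZ}\le\mathbb Ee^{\beta Z}\le e^{\varepsilon h+\beta^2bd_0/2}.$$
Optimizing over $\beta$ yields $\mathbb EZ\le\sqrt{2\varepsilon hbd_0}$. Summing over blocks and comparing with (11), we get $\varepsilon h\ge bd_0/32$. Therefore
$$k\ \ge\ \frac{bd_0\min\{1,r/w\}}{128\,\varepsilon}\ \ge\ \frac{ud_0}{512\,\varepsilon},$$
which proves (b). ∎
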